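# Necessary and Sufficient Conditions on Growth and Step Size for the Kushner–Clark Characterization of Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Chong, and Kulkarni proved that four noise conditions each characterize convergence of stochastic approximation for the class of bounded functions on a Hilbert space with a radial drift condition. We study how far boundedness and the Hilbert structure can be relaxed. For classes defined by doubling bounds on growth and drift, on any real Banach space of dimension at least two, we give a necessary and sufficient condition for their theorem to hold with all vanishing, nonsummable step sizes. For bounded functions, the condition is uniform smoothness of the space. In Hilbert spaces and in $L^q$, $1<q<\infty$, and for regular bounds of at most linear growth, we also characterize the individual step size sequences for which the theorem holds. For example, on a Hilbert space with the original drift condition, it extends to linear growth exactly when $\liminf_n \sum_{k\le n}a_k^2/\log\sum_{k\le n}a_k=0$.

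**Keywords:** stochastic approximation, Kushner–Clark condition, growth conditions, step size, uniform smoothness

**AMS Classification:** Primary 62L20; Secondary 46B20, 47J25

## 1 Introduction

The algorithm of Robbins and Monro [15] can be analyzed one sample path at a time, by imposing a deterministic condition on the noise. Such conditions were given by Kushner and Clark [10], Chen [1], and Kulkarni and Horn [9]. In [17], Wang, Chong, and Kulkarni show that these three conditions and a decomposition condition are equivalent, and are necessary and sufficient for convergence. Their theorem allows the function to jump at its zero, the height of the jump being a parameter $r\ge0$. It requires a Hilbert space and a bounded function. They suggest that for $r>0$, as for $r=0$, a growth condition or a projection should be able to replace boundedness.

Several sufficient conditions are known beyond that setting. Gladyshev [5] treats linear growth with martingale noise and square summable step sizes. Karandikar and Rao [6] prove a sample path theorem in any Banach space when $x\mapsto x-f(x)/\theta$ is a contraction toward the zero for some $\theta>0$; see also [7]. Nguyen et al. [13] find the sharp relation between polynomial step sizes and noise moments for Lipschitz functions with a strong drift. For accretive operators, uniform smoothness is a standard sufficient hypothesis; see Reich [14], Morales and Chidume [12], and Kohlenbach and Powell [8]. These results do not identify the growth rates, step sizes, or spaces at which the theorem of [17] stops being true.

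In this paper we give necessary and sufficient conditions for its validity, for every $r\ge0$ (see Theorem 1). To illustrate them, take a Hilbert space of dimension at least two, keep the drift assumption of [17], and replace boundedness by $\|f(x)\|\le C(1+\|x\|)^p$. Let $a_n$ be the step size, $t_n=\sum_{k\le n}a_k$, and $s_n=\sum_{k\le n}a_k^2$.

| Growth | The theorem holds for the whole class |
|---|---|
| $0\le p\le 1/2$ | for every step size sequence |
| $1/2<p<1$ | if and only if $\liminf s_n/t_n^{2-2p}=0$ |
| $p=1$ | if and only if $\liminf s_n/\log t_n=0$ |
| $p>1$ | for no step size sequence |

Thus square summability is not the exact requirement for linear growth. In $L^q$ with $1<q<2$ the largest possible exponent is $q-1$, so linear growth is never allowed under this drift assumption. For bounded functions, the theorem holds in a Banach space of dimension at least two exactly when the space is uniformly smooth.

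Throughout, $X$ is a real Banach space of dimension at least two and $f:X\to X$. The algorithm is

$$x_{n+1}=x_n-a_nf(x_n)+a_ne_n+a_n\gamma_n, \tag{1}$$

where $\{e_n\}$ is the noise and $\gamma_n\to0$. By a *step size sequence* we always mean a positive sequence with

$$a_n\to0,\qquad \sum_{n=1}^\infty a_n=\infty. \tag{2}$$

We fix $r\ge0$ and translate so that the target point is $x^*=0$. For $x\ne0$, we write $J(x)$ for the set of functionals $j\in X^*$ with $\|j\|=1$ and $j(x)=\|x\|$.

## 2 Conditions on the Noise, the Space, and the Step Size

We introduce the conditions in turn, each with the lemmas that the main proof needs.

### 2.1 The four noise conditions

For $T>0$, let $M_n(T)$ be the supremum of $\|\sum_{i=n}^l a_ie_i\|$ over those $l\ge n$ with $a_n+\dots+a_l\le T$. Intervals of integers are always finite.

**Definition 1** ([17]) The noise satisfies

- KC($r$) if $\limsup_n M_n(T)\le rT$ for all $T>0$;
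- CH($r$) if $\limsup_{T\to0}T^{-1}\limsup_n M_n(T)\le r$;
- DC($r$) if $e_n=d_n+g_n$, where $\sum a_nd_n$ converges and $\limsup\|g_n\|\le r$;
- KH($r$) if for all $\alpha>r$, $\beta>0$, and every infinite sequence of disjoint intervals $I_k$, we have $\|\sum_{I_k}a_ie_i\|<\alpha\sum_{I_k}a_i+\beta$ for all large $k$.

In [17], the passage from KH($r$) to DC($r$) uses the convergence theorem. That theorem fails in some Banach spaces, so we argue directly. The other implications are as in [17].

**Proposition 1** *The four conditions are equivalent in every Banach space.*

**Proof:** The Cauchy criterion shows that DC($r$) implies KC($r$), which clearly implies CH($r$). Next, KH($r$) is equivalent to the following: for each $\epsilon>0$ there is $N$ such that

$$\Big\|\sum_{I}a_ie_i\Big\|\le(r+\epsilon)\sum_Ia_i+\epsilon\quad\text{for all intervals } I \text{ with }\min I\ge N. \tag{3}$$

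Indeed, (3) clearly implies KH($r$), and if (3) fails for some $\epsilon$ we can select infinitely many disjoint intervals violating it.

Assume CH($r$) and let $0<\delta<1$. Choose $T\le\delta$ such that $M_n(T)\le(r+\delta)T$ and $a_n\le\delta T$ for large $n$. Cut a late interval $I$ greedily into pieces of total step size at most $T$. All pieces but the last have total step size above $(1-\delta)T$. Hence the left side of (3) is at most $\frac{r+\delta}{1-\delta}\sum_Ia_i+(r+\delta)\delta$, which gives KH($r$).

Assume KH($r$). Choose $N_1<N_2<\cdots$ such that (3) holds with $\epsilon=k^{-2}$ and $N=N_k$, and $a_n\le1/k$ for $n\ge N_k$. Partition the integers from $N_1$ on into consecutive blocks. A block starting in $[N_k,N_{k+1})$ is the shortest one with total step size at least $1/k$, so this total is at most $2/k$. On a block $I$, let $g_n=\sum_Ia_ie_i/\sum_Ia_i$. By (3), $\|g_n\|\le r+2/k$. The sum of $a_n(e_n-g_n)$ vanishes over the block and is $O(1/k)$ over its initial segments. Hence DC($r$) holds. ∎

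### 2.2 Smoothness of the space

The modulus of smoothness of $X$ is

$$\rho(\tau)=\sup\Big\{\tfrac12\big(\|u+\tau v\|+\|u-\tau v\|\big)-1:\ \|u\|=\|v\|=1\Big\}.$$

Put $\omega(\tau)=\rho(\tau)/\tau$ and $\omega(0)=0$. The space is *uniformly smooth* if $\omega(\tau)\to0$ as $\tau\downarrow0$. We use the standard facts [11, Section 1.e] that $\omega$ is nondecreasing and $\sqrt{1+\tau^2}-1\le\rho(\tau)\le\tau$. We also use Figiel's inequality [3]: for an absolute constant $L\ge1$,

$$\omega(\lambda\tau)\le L\lambda\,\omega(\tau)\qquad(\lambda\ge1,\ \tau>0). \tag{4}$$

For $x\neq0$, $j\in J(x)$, and $d\in X$, the definition of $\rho$ and the bound $\|x-d\|\ge\|x\|-j(d)$ give

$$\|x\|+j(d)\le\|x+d\|\le\|x\|+j(d)+2\|x\|\rho(\|d\|/\|x\|). \tag{5}$$

**Definition 2** The space $X$ has *exact order* $q\in(1,2]$ if there are constants $C_*$, $c_*\in(0,1]$ and unit vectors $u,v$ such that

$$\rho(\tau)\le C_*\tau^q\quad(\tau>0),\qquad \|u+\tau v\|\ge1+c_*|\tau|^q\quad(|\tau|\le1).$$

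In that case $\omega(\tau)$ is comparable to $\tau^{q-1}$ on $(0,1]$.

Every space with $\rho(\tau)=O(\tau^2)$ has exact order 2. To see this, take on some plane a Euclidean norm that is at most $\|\cdot\|$, with equality at a unit vector $u$, and take $v$ orthogonal to $u$. This covers Hilbert spaces and $L^s$ for $2\le s<\infty$. For $1<q\le2$, the space $L^q$ has $\rho(\tau)=O(\tau^q)$ [11], and disjointly supported $u,v$ show that it has exact order $q$.

The first lemma estimates a step taken from $x-w$ by means of a functional that norms $x$.

**Lemma 1** *Let $x\ne0$, $j\in J(x)$, and $w,d\in X$. With $m=\max(\|d\|,\|w\|)$,*

$$\|x-w+d\|\le\|x-w\|+j(d)+4\|d\|\,\omega(2m/\|x\|).$$

**Proof:** We may assume $d\ne0$. Put $\lambda=m/\|d\|\ge1$. Since $\|\lambda d-w\|\le2m$, the two halves of (5) give

$$\|x-w+\lambda d\|-\|x-w\|\le\lambda j(d)+4m\,\omega(2m/\|x\|).$$

By convexity, the left side is at least $\lambda(\|x-w+d\|-\|x-w\|)$. ∎

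The second lemma shows that one can travel outward by short moves, each of which starts in an inward direction.

**Lemma 2** *Let $R>0$, $0<\tau\le1/2$, and $\|z_0\|=2R$. There are chains $z_0,z_1,\dots,z_l$, with $l$ arbitrarily large, such that $R\le\|z_i\|\le4R$, $\|z_l\|=4R$, and*

$$\|z_i-z_{i+1}\|\le20R\tau,\qquad j(z_i-z_{i+1})\ge R\rho(\tau)/4\quad\text{for all } i<l,\ j\in J(z_i). \tag{6}$$

**Proof:** Choose unit vectors $u,v$ such that the numbers $n_\pm=\|u\pm\tau v\|$ satisfy $n_++n_-=2+2\sigma$ with $\sigma\ge\rho(\tau)/2$. Note that $\sigma\le\tau$. The unit vectors $P_\pm=(u\pm\tau v)/n_\pm$ satisfy $\|P_+-P_-\|\le4\tau$.

We first travel to $RP_+$. The unit circle of a normed plane has length at most 8 in its own norm (Gołąb's theorem; see [16]). So, with $k=\lceil1/\tau\rceil$, there are unit vectors $u_0=z_0/(2R),u_1,\dots,u_k=P_+$ with $\|u_i-u_{i+1}\|\le4/k$. Put $z_i=(2-i/k)Ru_i$. Then $\|z_i-z_{i+1}\|\le9R/k\le9R\tau$, and

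$$j(z_i-z_{i+1})\ge\|z_i\|-\|z_{i+1}\|=R/k\ge R\tau/2.$$

Thus (6) holds for these moves.

We then alternate between the rays through $P_+$ and $P_-$. For $j\in J(P_\pm)$, the identity $n_+P_++n_-P_-=2u$ gives

$$j(P_\mp)\le(2-n_\pm)/n_\mp=1-2\sigma/n_\mp\le1-\sigma.$$

Hence, for $1\le\lambda\le1+\sigma/2$,

$$j(P_\pm-\lambda P_\mp)\ge\sigma/2,\qquad\|P_\pm-\lambda P_\mp\|\le5\tau.$$

Every move from $tP_\pm$ to $\lambda tP_\mp$ with $R\le t\le4R$ therefore satisfies (6). Finish the chain with $m$ such moves, taking $\lambda=4^{1/m}$ and $m$ large. ∎

### 2.3 Growth conditions

**Definition 3** An *envelope* is a pair of continuous nondecreasing functions $G,h:[0,\infty)\to[1,\infty)$ such that $h\le G$ and, for some constant $D$,

$$G(2R)\le DG(R),\qquad h(2R)\le Dh(R)\qquad(R\ge0).$$

The class $\mathcal F_r(G,h)$ consists of the functions $f:X\to X$ with the following properties.

- (B1) For some $C$, we have $\|f(x)\|\le CG(\|x\|)$ for all $x$.
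- (B2) For each $\delta>0$ there is $c_\delta>0$ such that $j(f(x))\ge r+c_\delta h(\|x\|)$ whenever $\|x\|\ge\delta$ and $j\in J(x)$.

No continuity is assumed. On a Hilbert space with $G=h=1$, these are assumptions (A1) and (A2) of [17]. The class always contains

$$f_0(x)=\big(r+\min(\|x\|,1)\,h(\|x\|)\big)\,x/\|x\|,\qquad f_0(0)=0.$$

**Definition 4** We consider two conditions on the space and the envelope:

$$\lim_{\eta\downarrow0}\ \liminf_{R\to\infty}\ \frac{G(R)}{h(R)}\,\omega\Big(\frac{\eta}{R}\Big)=0, \tag{N}$$

$$\lim_{\eta\downarrow0}\ \liminf_{R\to\infty}\ \frac{G(R)}{h(R)}\,\omega\Big(\frac{\eta\,G(R)}{R}\Big)=0. \tag{U}$$

Since $G\ge h\ge1$, (U) implies (N), and (N) implies uniform smoothness. Condition (N) compares the drift with the effect of a noise displacement of size $\eta$. Condition (U) compares it with the effect of a step of size $\eta$.

For the next two lemmas, fix $f\in\mathcal F_r(G,h)$ and suppose the noise satisfies DC($r$). Absorbing $\gamma_n$ into $g_n$ and putting $w_n=-\sum_{k\ge n}a_kd_k$, we have

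$$a_n(e_n+\gamma_n)=a_ng_n+w_{n+1}-w_n,\qquad w_n\to0,\qquad\limsup\|g_n\|\le r.$$

We make the usual change of variable $y_n=x_n-w_n$ (see, e.g., [4]), so that $y_{n+1}=y_n-a_n(f(x_n)-g_n)$. Write $R_n=\|y_n\|$.

**Lemma 3** *There is $K\ge1$, and for each $\delta>0$ there are $\mu_\delta>0$ and $N_\delta$, all independent of the trajectory, such that for $n\ge N_\delta$,*

$$|R_{n+1}-R_n|\le Ka_nG(R_n), \tag{7}$$

*and, if $R_n\ge\delta$,*

$$R_{n+1}\le R_n-\mu_\delta a_nh(R_n)+Ka_nG(R_n)\Big[\omega\Big(\frac{a_nG(R_n)}{R_n}\Big)+\omega\Big(\frac{\|w_n\|}{R_n}\Big)\Big]. \tag{8}$$

**Proof:** Take $n$ so large that $\|w_n\|\le\min(1,\delta/2)$ and $\|g_n\|\le r+\min(1,c_{\delta/2}/2)$. Put $d=y_{n+1}-y_n$. Since $G(R+1)\le DG(1)G(R)$, (B1) gives $\|d\|\le K'a_nG(R_n)$ for a constant $K'\ge1$. This proves (7).

If $R_n\ge\delta$, then $\|x_n\|\ge R_n/2\ge\delta/2$. For $j\in J(x_n)$, (B2) gives

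$$j(d)\le-\tfrac12c_{\delta/2}\,a_nh(\|x_n\|)\le-\frac{c_{\delta/2}}{2D}\,a_nh(R_n).$$

Lemma 1 and (4) now give (8) with $K=16LK'^2$. ∎

**Lemma 4** *Suppose $X$ is uniformly smooth. For each $B\ge2$ there is $N$, independent of the trajectory, such that if $R_n\le B$ for some $n\ge N$, then $R_i\le B$ for all $i\ge n$ and $x_i\to0$. In particular, either $R_n\to\infty$ or $x_n\to0$.*

**Proof:** Fix $0<\delta\le1$. The bracket in (8) tends to zero uniformly for $\delta\le R_n\le B$. So for large $n$,

$$\delta\le R_n\le B\ \Longrightarrow\ R_{n+1}\le R_n-\mu_\delta a_n/2,\qquad\quad R_n<\delta\ \Longrightarrow\ R_{n+1}\le2\delta.$$

With $\delta=1$, this shows that $[0,B]$ is eventually invariant. With arbitrary $\delta$, it shows by (2) that a sequence $R_n$ that stays in $[0,B]$ eventually stays in $[0,2\delta]$. ∎

All the counterexamples in Theorem 1 come from the following lemma.

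**Lemma 5** *Suppose there are vectors $z_n,y_n,\phi_n$, $n\ge N$, and constants $C,c>0$ such that $1\le\|z_n\|\to\infty$, $z_n-y_n\to0$, $y_{n+1}=y_n-a_n\phi_n$, and*

$$\|\phi_n\|\le CG(\|z_n\|),\qquad j(\phi_n)\ge c\,h(\|z_n\|)\quad\text{for all }j\in J(z_n). \tag{9}$$

*Then there are $f\in\mathcal F_r(G,h)$, a noise sequence satisfying DC($r$), and an initial point for which (1), with $\gamma_n=0$, gives $\|x_n\|\to\infty$. The function $f$ is continuous off $0$ and equals $f_0$ near $0$.*

**Proof:** Choose $\lambda_n\in[1,2]$ so that the points $x_n=\lambda_nz_n$ are distinct and $x_n-z_n\to0$. Then (9) holds at $x_n$ with $c/D$ in place of $c$. The function

$$x\mapsto\min_{j\in J(x)}j(\phi)=\sup_{t>0}\frac{\|x\|-\|x-t\phi\|}{t}$$

is lower semicontinuous. Since $\|x_n\|\to\infty$, there are disjoint balls $B_n$ about $x_n$, of radius below $1/2$, throughout which $\phi_n$ satisfies (9) with constants $2C$ and $c/(2D)$.

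Take continuous functions $\chi_n:X\to[0,1]$ that vanish outside $B_n$ and equal 1 at $x_n$. Put

$$f(x)=(1-\chi_n(x))f_0(x)+\chi_n(x)\big(\phi_n+rx/\|x\|\big)\quad\text{on }B_n,$$

and $f=f_0$ elsewhere. The inequalities in (B1) and (B2) are preserved by convex combinations, so $f\in\mathcal F_r(G,h)$. The balls form a locally finite family, so $f$ is continuous off $0$.

For $n\ge N$, put $w_n=x_n-y_n$ and

$$e_n=rx_n/\|x_n\|+(w_{n+1}-w_n)/a_n.$$

Then (1) holds for $n\ge N$, and DC($r$) holds because $w_n\to0$. For $n<N$, take $x_n=x_N$ and $e_n=f(x_N)$. ∎

### 2.4 The step size condition

Fix $q\in(1,2]$. For $R\ge1$, put

$$b(R)=\frac{G(R)^q}{R^{q-1}},\qquad\kappa(R)=\frac{b(R)}{h(R)},\qquad\nu(R)=\frac{G(R)}{R^{q-1}h(R)}.$$

**Definition 5** The envelope is *$q$-regular* if $G(R)=O(R)$, $\kappa$ is nondecreasing, and $\nu$ either is bounded or tends to infinity. For such an envelope, put

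$$\Phi(R)=\int_1^R\frac{du}{b(u)},\qquad\Psi(R)=\int_1^R\frac{du}{h(u)},\qquad\Theta=\Phi\circ\Psi^{-1}.$$

With $t_n=\sum_{k\le n}a_k$ and $s_n=\sum_{k\le n}a_k^q$, the *step size condition* is

$$\liminf_{n\to\infty}\frac{s_n}{\Theta(t_n)}=0. \tag{S}$$

Both $b$ and $h$ are $O(R)$, so $\Phi$ and $\Psi$ are increasing bijections from $[1,\infty)$ onto $[0,\infty)$. The function $b=\kappa h$ is nondecreasing, so $\Phi$ is concave. Also $\Theta(0)=0$ and $\Theta'(\Psi(R))=1/\kappa(R)$, so $\Theta$ is concave.

**Lemma 6** *Suppose the envelope is $q$-regular and (S) fails. For each $A>0$ there is $B>0$ with the following property. Let $\{R_n\}_{n\ge N}$ be a sequence such that, whenever $R_n\ge2$, we have $R_{n+1}\ge1$ and*

$$\Phi(R_{n+1})\ge\Phi(R_n)+Ba_n^q-Aa_n/\kappa(R_n). \tag{10}$$

*If $R_N$ exceeds a threshold that depends on $N$ but not on the sequence, then $R_n\ge2$ for all $n\ge N$, and $R_n\to\infty$.*

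**Proof:** There is $K_0$ with $\Theta(t_n)\le K_0s_n$ for all $n$. Put $B=(A+1)K_0$ and $\bar a=\sup a_n$, and require

$$\Phi(R_N)\ge Bs_{N-1}+\Phi(2)+\Theta(t_N+\bar a).$$

We show by induction that $\Phi(R_n)\ge\Phi(2)+\Theta(t_n)$. If this holds for $N\le i\le n$, then $R_i\ge2$ and $\Psi(R_i)\ge t_i$. Hence

$$a_i/\kappa(R_i)\le a_i\Theta'(t_i)\le\Theta(t_i)-\Theta(t_{i-1}).$$

Summing (10) and using the subadditivity of $\Theta$, we get

$$\begin{aligned}\Phi(R_{n+1})&\ge\Phi(R_N)+B(s_n-s_{N-1})-A\Theta(t_n)\\&\ge\Phi(2)+\Theta(\bar a)+\Theta(t_n)\ \ge\ \Phi(2)+\Theta(t_{n+1}).\end{aligned}$$

This completes the induction. ∎

## 3 Equivalence and Convergence Theorem

Given an envelope and sequences $\{a_n\}$, $\{e_n\}$, and $\{\gamma_n\}$, consider the following statements about (1). They are the six statements of [17, Theorem 1], with a larger class of functions in the first.

1. $x_n\to0$ for every $f\in\mathcal F_r(G,h)$ and every $x_1$.
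2. $x_n\to0$ for some $x_1$ and some $f$ with $\lim_{\epsilon\to0}\sup_{\|x\|<\epsilon}\|f(x)\|\le r$.
3. KC($r$) holds.
4. CH($r$) holds.
5. DC($r$) holds.
6. KH($r$) holds.

We call a step size sequence *admissible* if these statements are equivalent for all $\{e_n\}$ and all $\gamma_n\to0$. The theorem of [17] says that every step size sequence is admissible when $X$ is a Hilbert space and $G=h=1$.

**Theorem 1** *Let $X$ be a real Banach space of dimension at least two, let $r\ge0$, and let $(G,h)$ be an envelope.*

*(a) All step size sequences are admissible if and only if (U) holds.*

*(b) If (N) fails, no step size sequence is admissible. If (N) holds and $G(R)=O(R)$, then every step size sequence with $\sum\rho(a_n)<\infty$ is admissible, and such sequences exist.*

*(c) Suppose $X$ has exact order $q$ and the envelope is $q$-regular. Then a step size sequence is admissible if and only if (N) and (S) hold.*

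*In each negative assertion, there are a noise sequence satisfying 3–6, a function $f\in\mathcal F_r(G,h)$, and an initial point for which $\|x_n\|\to\infty$. The function is continuous off $0$ and obeys the bound in statement 2.*

**Proof:** Statements 3–6 are equivalent by Proposition 1. The function $f_0$ gives $(1\Rightarrow2)$. As in [17], $(2\Rightarrow5)$ follows from the decomposition

$$e_n=\frac{x_{n+1}-x_n}{a_n}+\big(f(x_n)-\gamma_n\big).$$

So a step size sequence is admissible exactly when $(5\Rightarrow1)$ always holds.

In the three sufficiency proofs, (N) holds, so $X$ is uniformly smooth. We fix $f\in\mathcal F_r(G,h)$ and a noise sequence satisfying DC($r$). By Lemma 4 it is enough to rule out $R_n\to\infty$. We write $\mu=\mu_1$, and all indices $N$ are at least $N_1$ of Lemma 3.

**Sufficiency in (a):**

Let $\epsilon=\min\{\omega(1),\mu/(4KLD)\}$. By (U), there are $\eta>0$ and arbitrarily large $R$ with

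$$\frac{G(R)}{h(R)}\,\omega\Big(\frac{\eta G(R)}R\Big)<\epsilon.$$

For such $R$, the bound $\epsilon\le\omega(1)$ forces $\eta G(R)<R$. Choose $N$ so that $Ka_n\le\eta/2$ and $\|w_n\|\le\eta$ for $n\ge N$. Then fix such an $R\ge\max(2,R_N)$, and let $n\ge N$.

If $R_n\le R/2$, then $R_{n+1}\le R$ by (7). If $R/2<R_n\le R$, both arguments of $\omega$ in (8) are at most $2\eta G(R)/R$. By (4), the last term of (8) is then at most

$$4KL\epsilon\,a_nh(R)\le\mu a_nh(R_n),$$

so $R_{n+1}\le R_n$. Thus $R_n\le R$ for all $n\ge N$.

**Sufficiency in (b):**

Let $G(R)\le C_GR$ for $R\ge1$. By (N), there are $\eta>0$ and arbitrarily large $R$ with

$$\frac{G(R)}{h(R)}\,\omega\Big(\frac\eta R\Big)<\frac{\mu}{2KLD}.$$

Choose $N$ so that $\|w_n\|\le\eta$ and $KC_Ga_n\le1/4$ for $n\ge N$, and $KLC_G^2\sum_{n\ge N}\rho(a_n)\le1/4$. Fix such an $R\ge\max(2,2R_N)$, and let $n\ge N$.

If $R_n\le R/2$, then $R_{n+1}\le3R/4$ by (7). If $R/2<R_n\le R$, the term of (8) containing $w_n$ is at most $\mu a_nh(R_n)$. Therefore

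$$R_{n+1}\le R_n+KR_n\,\rho\big(a_nG(R_n)/R_n\big)\le R_n+KLC_G^2R\,\rho(a_n).$$

These increments total at most $R/4$. Induction from the last visit to $[0,R/2]$ gives $R_n\le R$ for all $n\ge N$.

For existence, choose $\tau_k\le1/k$ with $\omega(\tau_k)\le2^{-k}$, and use the step size $\tau_k$ exactly $\lceil1/\tau_k\rceil$ times.

**Sufficiency in (c):**

Since $\omega(\tau)\ge c_*\tau^{q-1}$ on $(0,1]$, condition (N) prevents $\nu$ from tending to infinity. So $\nu$ is bounded. Suppose $R_n\to\infty$. The term of (8) containing $w_n$ is at most $KC_*\|w_n\|^{q-1}\nu(R_n)a_nh(R_n)$. Hence, from some index $N$ on, $R_n\ge1$ and

$$R_{n+1}\le R_n-\tfrac\mu2a_nh(R_n)+KC_*a_n^qb(R_n).$$

Using the concavity of $\Phi$ and summing, we obtain a constant $K_1$ such that

$$\Phi(R_{n+1})+\frac\mu2\sum_{i=N}^n\frac{a_i}{\kappa(R_i)}\le\Phi(R_N)+KC_*s_n\le K_1s_n\qquad(n\ge N).$$

The function $\Lambda=\Theta^{-1}$ is convex, with $\Lambda(0)=0$ and $\Lambda'(\Phi(R))=\kappa(R)$. Thus $\kappa(R_i)\le\Lambda'(K_1s_n)$ for $N\le i\le n$, and

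$$\tfrac\mu2(t_n-t_{N-1})\le K_1s_n\Lambda'(K_1s_n)\le\Lambda(2K_1s_n).$$

Put $K_2=\max(1,4/\mu)$. For all large $n$, we get $t_n\le K_2\Lambda(2K_1s_n)\le\Lambda(2K_1K_2s_n)$. That is, $\Theta(t_n)\le2K_1K_2s_n$, which contradicts (S).

**Necessity in (a) and (b):**

The lower limits in (N) and (U) are nondecreasing in $\eta$. So if either condition fails, there are $c_0>0$, $k_0\ge1$, and a positive sequence $\eta_k\to0$ such that

$$G(2^k)\,\omega(\tau_k)\ge c_0h(2^k),\qquad0<\tau_k\le1/2\qquad(k\ge k_0). \tag{11}$$

Here $\tau_k=\eta_k2^{-k}$ when (N) fails, and $\tau_k=\min\{1/2,\ \eta_kG(2^k)2^{-k}\}$ when (U) fails. The truncation at $1/2$ only changes $c_0$, because $G\ge h$ and $\omega(1/2)>0$. Put

$$\beta_k=2^k\tau_k/G(2^k).$$

We join chains from Lemma 2 end to end. Stage $k$ uses $R=2^k$ and $\tau=\tau_k$, and leads from norm $2^{k+1}$ to norm $2^{k+2}$. To the successive moves we will assign consecutive blocks of indices, so that a block $I$ in stage $k$ satisfies

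$$\beta_k\le\sum_Ia_i\le2\beta_k. \tag{12}$$

If $I$ is assigned to the move from $z$ to $z'$, put $z_n=z$ and $\phi_n=(z-z')/\sum_Ia_i$ for $n\in I$. Start $y_n$ at the first point of the first chain and let $y_{n+1}=y_n-a_n\phi_n$. During $I$, the sequence $y_n$ travels along the segment from $z$ to $z'$. By (6), (11), and (12),

$$\|\phi_n\|\le20G(2^k),\qquad j(\phi_n)\ge\tfrac18G(2^k)\,\omega(\tau_k)\ge\tfrac18c_0h(2^k)\quad(j\in J(z_n)).$$

Since $2^k\le\|z_n\|\le2^{k+2}$, (9) holds. It remains to choose the blocks so that $z_n-y_n\to0$.

Suppose (N) fails, and let any step size sequence be given. Begin at an index from which $a_n\le\beta_{k_0}$. Give stage $k$ so many moves that stage $k+1$ begins at an index from which $a_n\le\beta_{k+1}$. This is possible because each move uses at least one index. Blocks satisfying (12) can then be chosen greedily, and in stage $k$ we have $\|z_n-y_n\|\le20\cdot2^k\tau_k=20\eta_k\to0$. Lemma 5 shows that the step size sequence is not admissible.

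Suppose (U) fails. Use blocks of a single index, and define $a_n=\beta_k$ during stage $k$. Give that stage at least $1/\beta_k$ moves. Since $\beta_k\le\eta_k$, condition (2) holds. Here $z_n=y_n$, and Lemma 5 shows that this step size sequence is not admissible.

**Necessity in (c):**

By (b), we need only treat the case where (S) fails. We construct a trajectory that oscillates across the ray through $u$, where $u,v$ are as in Definition 2.

*The radii.* Take $B$ from Lemma 6 with $A=D^2$. Put $\theta=c_*/3$, and choose $M\ge1$ with $\theta M^q\ge4D^2B$. Choose $N$ such that $Ma_nG(R)\le R/8$ for all $n\ge N$ and $R\ge1$. Starting from a large $R_N$, define

$$R_{n+1}=R_n+D^2Ba_n^qb(R_n)-a_nh(R_n),\qquad\ell_n=Ma_nG(R_n).$$

Suppose $R_n\ge2$. Each of the two terms in the increment has absolute value at most $\ell_n$, so

$$|R_{n+1}-R_n|\le\ell_n\le R_n/8. \tag{13}$$

Between $R_n$ and $R_{n+1}$, the function $b$ is within a factor $D^2$ of $b(R_n)$. The mean value theorem therefore gives (10). By Lemma 6, $R_n\ge2$ for all $n\ge N$ and $R_n\to\infty$.

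By convexity, $R_{n+1}^q-R_n^q\le qR_{n+1}^{q-1}(R_{n+1}-R_n)$. Since $R_n/2\le R_{n+1}\le2R_n$, $q2^{q-1}\le4$, and $q2^{1-q}\ge1$, it follows that

$$R_{n+1}^q-R_n^q\le\theta\ell_n^q-a_nh(R_n)R_n^{q-1}. \tag{14}$$

*The points.* Put $\zeta_N=0$ and $\zeta_{n+1}=\zeta_n-\varepsilon_n\ell_n$, where $\varepsilon_n=1$ if $\zeta_n\ge0$ and $\varepsilon_n=-1$ otherwise. Then $|\zeta_{n+1}|=\big||\zeta_n|-\ell_n\big|$.

We have $|\zeta_n|\le R_n/4$ by induction. Indeed, $|\zeta_{n+1}|$ is at most $\max(R_n/4-\ell_n,\ \ell_n)$, and both numbers are at most $R_{n+1}/4$ by (13). Define

$$\xi_n=\big(R_n^q-\theta|\zeta_n|^q\big)^{1/q},\qquad z_n=y_n=\xi_nu+\zeta_nv,\qquad\phi_n=(z_n-z_{n+1})/a_n.$$

Then $\frac34R_n\le\xi_n\le R_n$, $|\zeta_n|\le\xi_n/3$, and $\frac34R_n\le\|z_n\|\le\frac54R_n$.

*The growth bound.* On the convex cone $|\zeta|\le R/4$, the partial derivatives of $(R^q-\theta|\zeta|^q)^{1/q}$ in $R$ and $\zeta$ are bounded in absolute value by $4/3$ and $1$. So (13) gives $|\xi_{n+1}-\xi_n|\le3\ell_n$, and hence

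$$\|\phi_n\|\le4MG(R_n). \tag{15}$$

*The drift bound.* For $\zeta,\ell\ge0$,

$$|\zeta-\ell|^q\ge\zeta^q+\ell^q-3\ell\zeta^{q-1}. \tag{16}$$

To verify this, let $\alpha=\max(\zeta,\ell)$ and $\beta=\min(\zeta,\ell)$. Convexity gives $(\alpha-\beta)^q\ge\alpha^q-q\alpha^{q-1}\beta$, and $q\le2$ gives $\beta^q\le\alpha^{q-1}\beta\le\ell\zeta^{q-1}$.

Combining (14) and (16), we get

$$\xi_{n+1}^q-\xi_n^q\le c_*\ell_n|\zeta_n|^{q-1}-a_nh(R_n)R_n^{q-1}.$$

The left side is at least $q\xi_n^{q-1}(\xi_{n+1}-\xi_n)$. Writing $\pi_n=c_*(|\zeta_n|/\xi_n)^{q-1}$, we conclude that

$$\xi_{n+1}-\xi_n\le\ell_n\pi_n-\tfrac12a_nh(R_n). \tag{17}$$

Let $j\in J(z_n)$. By Definition 2,

$$\xi_nj(u)+\zeta_nj(v)=\|z_n\|\ge\xi_n+|\zeta_n|\pi_n.$$

This implies $2/3\le j(u)\le1$ and, when $\zeta_n\ne0$, $\varepsilon_nj(v)\ge\pi_n$. The last inequality also holds when $\zeta_n=0$. In that case (5) gives $1\le\|u+\tau v\|\le1+\tau j(v)+2C_*|\tau|^q$ for small $\tau$ of either sign, so $j(v)=0$. Now (17) gives

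$$j(z_{n+1}-z_n)=(\xi_{n+1}-\xi_n)j(u)-\ell_n\varepsilon_nj(v)\le-\tfrac13a_nh(R_n).$$

Thus $j(\phi_n)\ge h(R_n)/3$. Together with (15) and the doubling bounds, this gives (9). Lemma 5 shows that the step size sequence is not admissible.

The final assertion of the theorem holds because every counterexample was obtained from Lemma 5. ∎

When $G=h$ is constant or equals $\max(1,R)$, both (N) and (U) reduce to uniform smoothness. This gives our first corollary.

**Corollary 1** *Let $G=h=1$ or $G=h=\max(1,R)$. If $X$ is uniformly smooth, every step size sequence is admissible. Otherwise none is.*

**Corollary 2** *Let $X$ have exact order $q$, and let $h=1$ and $G(R)=\max(1,R)^p$ with $p\ge0$.*

1. *If $p\le1-1/q$, every step size sequence is admissible.*
2. *If $1-1/q<p\le q-1$ and $p<1$, admissibility is equivalent to $\liminf s_n/t_n^{q(1-p)}=0$.*
3. *If $p=1$ and $q=2$, admissibility is equivalent to $\liminf s_n/\log t_n=0$.*
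4. *If $p>q-1$, no step size sequence is admissible.*

*In particular, $a_n=n^{-\alpha}$ with $0<\alpha\le1$ is admissible if and only if $p\le q-1$ and $(1-\alpha)p<1-1/q$.*

**Proof:** Here $\nu(R)=R^{p-q+1}$ and $\kappa(R)=R^{qp-q+1}$. So (N) holds exactly when $p\le q-1$, and (U) holds when $p\le1-1/q$. In cases 2 and 3 the envelope is $q$-regular and $\Psi(R)=R-1$. The function $\Theta(t)$ is asymptotic to a multiple of $t^{q(1-p)}$ in case 2, and equals $\log(1+t)$ in case 3. The last assertion follows by evaluating $s_n$ and $t_n$. ∎

**Remarks**

- Suppose the step sizes are admissible and $f\in\mathcal F_r(G,h)$ obeys the bound in statement 2. For this one function, convergence from one initial point, convergence from all initial points, and KC($r$) are equivalent. For random noise, this applies to each sample path. The negative assertions concern the whole class, and do not say that every function in it fails.

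- On a Hilbert space with linear growth and $h=1$, the sequence $a_n=(n\log\log n)^{-1/2}$, $n\ge3$, is admissible although $\sum a_n^2=\infty$. The sequence $a_n=n^{-1/2}$ is not admissible.

- The logarithmic criterion is needed even for monotone Lipschitz functions without noise. On the Euclidean plane, with $r=0$, let
$$f(x)=x/\max(1,\|x\|)+Mx^\perp,$$
where $x^\perp$ is the rotation of $x$ through a right angle. For $R_n=\|x_n\|\ge2$ we have $R_{n+1}^2=(R_n-a_n)^2+M^2a_n^2R_n^2$. If also $a_n\le\min(1/2,1/M)$, then
$$\log R_{n+1}\ge\log R_n+M^2a_n^2/4-2a_n/R_n.$$
This is (10) with $A=2$ and $B=M^2/4$. Since always $R_{n+1}\ge Ma_nR_n$, we can make $R_N$ as large as we like by the choice of $x_1$. So, by Lemma 6, the iterates diverge for suitable $M$ and $x_1$ whenever $\liminf s_n/\log t_n>0$.

- The expanding truncations of Chen and Zhu [2] remove the growth condition for every $r\ge0$. Let $X$ be uniformly smooth, and let $f$ be bounded on bounded sets and satisfy (B2) with $h=1$. Reset the iterate to $x_1$ whenever its distance from $x_1$ exceeds $k$, where $k-1$ is the number of earlier resets. Lemma 4 uses the values of $f$ only on a ball, so it applies here. Under DC($r$), it confines the iterates to a fixed ball after any sufficiently late reset. Hence there are finitely many resets, the iterates are bounded, and Lemma 4 gives convergence. Conversely, suppose $x_1\ne0$ and $f$ obeys the bound in statement 2. Then convergence forces finitely many resets, and hence DC($r$).

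- The positive assertions for Hilbert spaces also hold on the real line. Embed the line in the Euclidean plane and extend $f$ by $f_0$.

- Corollary 1 does not conflict with the result of [6] for arbitrary Banach spaces. The contraction hypothesis there implies (B1) and (B2) with $r=0$ and $G=h=\max(1,R)$, and is more restrictive. That paper also allows the noise to be scaled by the size of the past iterates, which we do not consider.

## 4 Conclusion

We have shown that the boundedness assumption of [17] can be replaced by a growth condition or by truncation for every height $r$, as its authors expected. For doubling envelopes on Banach spaces of dimension at least two, condition (U) decides whether the resulting theorem holds for all step sizes. When the growth is at most linear, condition (N) decides whether it holds for some step size sequence. For spaces of exact order and regular envelopes, conditions (N) and (S) decide the question for each sequence.

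We have not characterized the individual admissible sequences outside that last setting, when (N) holds and (U) fails. The main cases left open are spaces with no exact order, and superlinear growth accompanied by an unbounded drift $h$.
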